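# CONFIDENCE SETS OF SMALLEST GEOMETRICAL LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal $\xi_n\in R^n$ is observed in Gaussian white noise of known variance. The geometrical loss of a confidence set is the normalized distance from $\xi_n$ to the farthest point of the set. When the empirical laws of finite stretches of the signal converge, this paper finds the local asymptotic minimax value of that loss among confidence sets of every shape. It is the largest root mean square distance between two stationarily coupled draws from the limiting posterior. One explicit set, valid for every $n$ and every signal, attains this value without knowledge of the limit law. The same set minimizes limiting diameter, circumradius and volume exponent. Balls attain the optimal loss if and only if the limiting posterior is Gaussian. Exact adaptive minimax constants follow. Over $s$-sparse signals with $n^{1/2}\ll s\ll n$, the set is asymptotically minimax and the best ball loses a factor $2^{1/2}$. Over Besov bodies of effective dimension $d$, with $n^{1/2}\log n\ll d\ll n$, a multilevel version is asymptotically minimax, and balls can be so if and only if $p=2$.

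*Key words and phrases:* Geometrical loss, adaptive confidence sets, antithetic coupling, compound decisions, asymptotic minimax.

## 1. Introduction

Let $X_n=\xi_n+Z_n$, where $\xi_n\in R^n$ is an unknown signal and $Z_n$ has the $N(0,I)$ distribution. Beran (1996) assessed a confidence set $C$ by its geometrical loss

$$GL_n(C,\xi_n)=n^{-1/2}\sup_{t\in C}|t-\xi_n|. \tag{1.1}$$

This is also the largest normalized overshoot of the simultaneous upper confidence bounds that $C$ gives for all unit linear combinations of $\xi_n$. He constructed balls about $C_p$-estimators whose geometrical loss is asymptotically twice the root mean square error of the center. Better estimators thus yield better confidence sets. How small can (1.1) be made when the set need not be a ball?

Most later work on adaptive confidence sets has kept the spherical shape. Beran and Dümbgen (1998) enlarged the class of centers. Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006) and Nickl and van de Geer (2013) determined the rates at which the radius can adapt, subject to the lower bound of Li (1989). The results with exact constants that I know, such as the minimax property of Stein confidence balls (Beran (1995)), concern problems whose least favorable priors are Gaussian. Other shapes have been studied mainly for their volume (Efron (2006), Casella and Hwang (2012)).

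This paper answers the question for sets of every shape. The idea is simplest when the coordinates of the signal are drawn independently from a law $G$. If a coordinate lies at the $u$-th quantile of its posterior distribution, move it to the $(1-u)$-th quantile. The new signal has the same joint law with the data as the true one, so a confidence set must cover it equally often. The distance between the two signals therefore bounds (1.1) from below.

We show that such couplings are the only obstruction, and that $G$ need not be known. It is enough to retain those $t$ for which $X_n-t$ looks like white noise independent of $t$. The result holds for deterministic signals with any limiting pattern of serial dependence. It shows that balls are efficient only when the posterior is Gaussian. It also gives exact minimax constants for sparse and Besov classes, in the ranges stated in Section 3. The constants are attained by sets that are valid on all of $R^n$ and do not depend on the parameters of the class.

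For point estimation, the corresponding theory comprises compound decisions (Robbins (1951)), universal denoising (Weissman *et al.* (2005)), minimax Bayes constants (Donoho *et al.* (1992), Donoho and Johnstone (1998)) and exact adaptation (Zhang (2005)). We borrow their formulations. Confidence regions defined by checking residuals appear in Davies *et al.* (2009). Our checks use characteristic functions, as in Feuerverger (1993), and Stein's (1981) identity. The couplings are joinings in the sense of Furstenberg (1967), and the lower bounds use the blowing-up method of Ahlswede *et al.* (1976).

Section 2 constructs the confidence set and establishes its optimality. Section 3 treats minimax constants. Section 4 contains the proofs. Rates of convergence and computation of the sets are not studied.

## 2. An efficiency bound and its attainment

Throughout, a confidence set is any map $x\mapsto C(x)\subset R^n$ with Borel graph. Write $\mathrm{diam}_n$ and $\mathrm{rad}_n$ for diameter and circumradius divided by $n^{1/2}$, and $\mathrm{vol}$ for Lebesgue measure. The empty set has loss and size zero. The subscript $n$ on vectors is often omitted.

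### 2.1 *The confidence set*

For a candidate $t\in R^n$, let $w=X-t$ be the residual. Put $t^{l,k}=(t_{l+1},\dots,t_{l+k})'$, with indices taken modulo $n$. For $1\le k\le n$ and $u,v\in R^k$, define

$$S_k(u,v)=n^{-1/2}\sum_{l=1}^n \exp(\mathrm i u't^{l,k})\left[\exp(\mathrm i v'w^{l,k})-\exp(-|v|^2/2)\right].$$

For $\tau=0,1,2,\dots$, let $c_\tau(x)$ be the point of $[-\tau,\tau]$ nearest to $x$, and let $a_\tau=E(|Z_{n,1}|-\tau)_+^2\le e^{-\tau^2/2}$. Define

$$A_\tau=n^{-1/2}\sum_{i=1}^n[(|w_i|-\tau)_+^2-a_\tau],\qquad B_\tau=n^{-1/2}\sum_{i=1}^n[w_ic_\tau(X_i)-1\{|X_i|\le\tau\}].$$

With $\Phi_k$ the standard normal law on $R^k$, put

$$D(t)=\sum_{k=1}^n2^{-k}\iint|S_k(u,v)|^2\,\Phi_k(du)\Phi_k(dv)+\sum_{\tau=0}^\infty\frac{A_\tau^2+B_\tau^2}{(1+\tau)^4}. \tag{2.1}$$

For fixed $0<\alpha<1$, the proposed set is

$$C_n^*=\{t\in R^n: D(t)\le 8/(1-\alpha)\}. \tag{2.2}$$

At $t=\xi$, every summand of $S_k$, $A_\tau$ and $B_\tau$ has mean zero; for $B_\tau$ this is Stein's identity. Each window overlaps at most $2k-1$ windows, so $E|S_k|^2\le 2k-1$. Also $EA_\tau^2\le3$ and $EB_\tau^2\le(1+\tau)^2$. Hence $ED(\xi)<7.9$, and Markov's inequality gives

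$$\Pr{}_\xi[\xi\in C_n^*]\ge 1-(7.9/8)(1-\alpha)>\alpha\qquad\text{for all } n \text{ and all } \xi\in R^n. \tag{2.3}$$

### 2.2 *Limits of signals*

Extend a vector $a\in R^n$ periodically, and let $\mathcal E[a]$ be the uniform distribution on its $n$ shifts. This is a stationary law on doubly infinite sequences. Define $\mathcal E[a,b,c]$ in the same way, shifting three vectors together. Metrize weak convergence of stationary laws by $d_*=\sum_r2^{-r}d_r$, where $d_r$ is the bounded Lipschitz distance between the laws of $r$ consecutive terms.

A1. $\mathcal E[\xi_n]$ converges weakly to a stationary probability law $P$.

No mixing or ergodicity is required. If $n^{-1}\sum_i|\xi_{n,i}|^p$ is bounded for some $p>0$, every subsequence has a further subsequence that satisfies A1.

Let $\theta$ have law $P$, let $W$ be independent standard Gaussian white noise, and let $P^+$ be the law of $(\theta,Y)$, where $Y=\theta+W$. Denote by $\mathcal J(P)$ the set of stationary laws of triples $(\theta,\theta',Y)$ such that $(\theta,Y)$ and $(\theta',Y)$ both have law $P^+$. This set is nonempty and compact. Define

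$$\begin{aligned}
\Delta(P)&=\max_{\mathcal J(P)}E(\theta_0-\theta_0')^2,\qquad M(P)=E\,\mathrm{Var}(\theta_0\mid Y),\\
H(P)&=\tfrac12\log(2\pi e)-\sup_k k^{-1}I(W_1,\dots,W_k;Y_1,\dots,Y_k),
\end{aligned} \tag{2.4}$$

where $I$ is mutual information. The maximum exists because $\theta_0-\theta_0'$ is a difference of two standard normal variables, which makes its square uniformly integrable over $\mathcal J(P)$. The number $H(P)\ge-\infty$ is the posterior entropy per coordinate.

### 2.3 *Optimality*

The *profile* of a confidence set is

$$\Pi_n(C)=\{\mathcal E[\xi_n,t,X_n]:t\in C(X_n)\}.$$

It records all the ways in which points of the set are related to the signal and the data through averages over windows. The next two theorems show that $C_n^*$ has asymptotically the smallest possible profile.

THEOREM 2.1. *Suppose that* A1 *holds and $\epsilon>0$. With probability tending to one, every law in $\Pi_n(C_n^*)$ is within $\epsilon$ of $\mathcal J(P)$, and*

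$$\begin{aligned}
GL_n(C_n^*,\xi_n)&\le\Delta^{1/2}(P)+\epsilon,& \mathrm{diam}_n(C_n^*)&\le\Delta^{1/2}(P)+\epsilon,\\
\mathrm{rad}_n(C_n^*)&\le M^{1/2}(P)+\epsilon,& \mathrm{vol}^{1/n}(C_n^*)&\le e^{H(P)}+\epsilon.
\end{aligned} \tag{2.5}$$

THEOREM 2.2. *Let $P$ be any stationary law and let $C_n$ be any confidence sets, which may depend on $P$. There are signals $\xi_n$ satisfying* A1 *for which the following holds for every $\epsilon>0$. With probability tending to one, either $\xi_n\notin C_n$, or every law in $\mathcal J(P)$ is within $\epsilon$ of $\Pi_n(C_n)$ and*

$$\begin{aligned}
GL_n(C_n,\xi_n)&\ge\Delta^{1/2}(P)-\epsilon,& \mathrm{diam}_n(C_n)&\ge\Delta^{1/2}(P)-\epsilon,\\
\mathrm{rad}_n(C_n)&\ge M^{1/2}(P)-\epsilon,& \mathrm{vol}^{1/n}(C_n)&\ge e^{H(P)}-\epsilon.
\end{aligned} \tag{2.6}$$

*If the $C_n$ are balls, the first bound improves to $GL_n(C_n,\xi_n)\ge2M^{1/2}(P)-\epsilon$.*

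Thus one set is locally asymptotically minimax for all four measures of size. Along the signals of Theorem 2.2, a competitor can be smaller only by failing to cover.

The variance need not be known for Theorem 2.1. Suppose that the noise is $\sigma Z_n$ and that $\hat\Sigma_n$ is a level $\alpha'$ confidence interval for $\sigma$ whose endpoints converge in probability to $\sigma$. The union of the sets $aC_n^*(X_n/a)$ over $a\in\hat\Sigma_n$ has level $\alpha+\alpha'-1$. The proof shows that it satisfies Theorem 2.1, with everything measured in units of $\sigma$.

### 2.4 *The value of the bound*

For a distribution function $F$ with finite variance, let

$$\delta(F)=\int_0^1[F^{-1}(u)-F^{-1}(1-u)]^2\,du.$$

This is the maximum of $E(T-T')^2$ over all pairs whose two marginals are $F$ (Whitt (1976)). For a law $G$ on $R$, let $F_y$ be the posterior of $\theta_0\sim G$ given $Y_0=y$. Put

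$$\Delta_1(G)=E\,\delta(F_{Y_0}),\qquad M_1(G)=E\,\mathrm{Var}(\theta_0\mid Y_0). \tag{2.7}$$

THEOREM 2.3. *For every stationary $P$,*

$$2M(P)\le\Delta(P)\le4M(P). \tag{2.8}$$

*Equality holds on the right if and only if the conditional law of $\theta$ given $Y$ is almost surely Gaussian, possibly degenerate.*

*If $\theta_0$ has law $G$, then $\Delta(P)\le\Delta_1(G)$ and $M(P)\le M_1(G)$, with equality for independent coordinates. Moreover, $\Delta_1(G)=4M_1(G)$ if and only if $G$ is normal or a point mass.*

In particular, balls are inefficient for every bounded or discrete signal process with $M(P)>0$. Their volume can be worse by more than any exponential factor, since $H(P)=-\infty$ whenever $G$ has an atom.

To compare with Beran (1996), suppose that his assumptions also hold. His ball has limiting loss $2\rho^{1/2}(A_0)$, where $\rho(A_0)$ is the limiting quadratic loss from keeping the coordinates in a finite union of time intervals $A_0$ and zeroing the rest. Since $Y$ determines the ergodic component of $\theta$, the functional $M$ is affine. Along a subsequence, split $P$ into the parts contributed by $A_0$ and by its complement. On a part with second moment $m_2$, linear estimation gives $M\le m_2/(1+m_2)$. Hence $\Delta(P)\le4M(P)<4\rho(A_0)$ whenever $\rho(A_0)>0$.

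The lower bound is not due to a few exceptional signals.

THEOREM 2.4. *Let $\epsilon>0$.*

(a) *If $P$ is ergodic and $\xi_n=(\theta_1,\dots,\theta_n)'$ is drawn from $P$, then all confidence sets satisfy*
$$\Pr[GL_n^2(C_n,\xi_n)\ge\Delta(P)-\epsilon]\ge\Pr[\xi_n\in C_n]-o(1).$$

(b) *Suppose that $C_n(\pi x)=\pi C_n(x)$ for every permutation $\pi$ of coordinates. For every sequence $\xi_n$ whose coordinates have empirical distribution converging to $G$,*
$$\Pr{}_{\xi_n}[\xi_n\in C_n,\ GL_n^2(C_n,\xi_n)<\Delta_1(G)-\epsilon]\to0.$$

## 3. Exact minimax constants

For $\Theta\subset R^n$, let $r(\Theta)$ be the infimum of those $r$ for which some confidence set satisfies

$$\Pr{}_\xi[\xi\in C,\ nGL_n^2(C,\xi)\le r]\ge\alpha\qquad\text{for all }\xi\in\Theta. \tag{3.1}$$

Define $r^\circ(\Theta)$ in the same way, allowing only balls. These competitors may depend on $\Theta$ and need not cover outside it. Say that sets $C_n$ *attain* $r(\Theta_n)$ if, for every $\epsilon>0$,

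$$\sup_{\xi\in\Theta_n}\Pr{}_\xi[nGL_n^2(C_n,\xi)>(1+\epsilon)r(\Theta_n)]\to0.$$

### 3.1 *Sparse signals*

THEOREM 3.1. *Let $\Theta_n$ consist of the vectors with at most $s=s_n$ nonzero coordinates. Suppose that $s/n^{1/2}\to\infty$ and $s/n\to0$. Then*

$$r(\Theta_n)\sim4s\log(n/s),\qquad r^\circ(\Theta_n)\sim8s\log(n/s), \tag{3.2}$$

*and $C_n^*$ attains $r(\Theta_n)$.*

### 3.2 *Besov bodies*

Take $n=2^J-1$ and divide the indices into levels $I_j=\{2^j,\dots,2^{j+1}-1\}$, $0\le j<J$. Let $D_j(t)$ be the statistic (2.1) computed from level $j$ alone. The set

$$C_n^{**}=\Big\{t:\sum_{j<J}\frac{D_j(t)}{(J-j)(J-j+1)}\le\frac8{1-\alpha}\Big\} \tag{3.3}$$

satisfies (2.3), because the weights sum to less than one.

Fix $0<p,q\le\infty$ and $\beta>(1/p-1/2)_+$, and put $\gamma=\beta+1/2$. Write $\|G\|_p$ for the $L_p$ norm of a variable with law $G$. The Besov body $\Theta_n(R)$ consists of those $\xi$ whose empirical distributions $G_j$ on the levels satisfy

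$$\big\|(2^{j\gamma}\|G_j\|_p)_j\big\|_{\ell_q}\le R. \tag{3.4}$$

Taking suprema over all doubly infinite sequences of laws subject to (3.4), define

$$V(R)=\sup\sum_{j=-\infty}^\infty2^j\Delta_1(G_j),\qquad U(R)=\sup\sum_{j=-\infty}^\infty2^jM_1(G_j). \tag{3.5}$$

The second problem is the minimax Bayes problem of Donoho and Johnstone (1998). Both values are of the order of the *effective dimension* $d=R^{1/\gamma}$.

THEOREM 3.2. *Suppose that $R=R_n$ satisfies $d/(n^{1/2}\log n)\to\infty$ and $d/n\to0$. Then*

$$r(\Theta_n(R))\sim V(R),\qquad r^\circ(\Theta_n(R))\sim4U(R), \tag{3.6}$$

*and $C_n^{**}$ attains $r(\Theta_n(R))$. If $p=2$, then $V=4U$. If $p\ne2$, then $\sup_R V(R)/[4U(R)]<1$.*

Neither confidence set depends on $s$, $\beta$, $p$, $q$ or $R$. In these ranges, adaptation and coverage on all of $R^n$ cost nothing, even in the constant. Some restriction of this kind is to be expected, since balls valid on all of $R^n$ need squared radius of order at least $n^{1/2}$ (Li (1989)).

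## 4. Proofs

All the lower bounds, except Theorem 2.4(a), use the first lemma. Events defined by projecting Borel sets are measured in the completed probability space.

LEMMA 4.1. *Let $\xi$ be random and let $\mathcal G$ be a $\sigma$-field for which $X$ is measurable. Suppose that, given $\mathcal G$, the coordinates of $\xi$ fall into independent blocks $\xi_b$, and that $\xi'$ has the same conditional law as $\xi$.*

(a) *Let $C$ be a confidence set and $0<\eta<1$. Outside an event of probability at most $2\eta$, either $\xi\notin C(X)$, or $C(X)$ contains a point that agrees with $\xi'$ on all but $[2n\log(1/\eta)]^{1/2}$ blocks.*

(b) *Let $m=E(\xi\mid\mathcal G)$. For every $\mathcal G$-measurable $c$, we have $|c-\xi|^2\ge|m-\xi|^2-T$, where $T\ge0$ and $ET\le E\max_b\mathrm{tr}\,\mathrm{Cov}(\xi_b\mid\mathcal G)$.*

PROOF. The event that $\xi\in C(X)$ while $C(X)$ has conditional probability below $\eta$ has probability at most $\eta$. Suppose then that the conditional probability is at least $\eta$. Let $N$ be the least number of blocks of $\xi'$ that must be changed to enter $C(X)$. By the bounded differences inequality (McDiarmid (1989)), each conditional tail of $N$ at distance $a$ from its mean is at most $\exp(-2a^2/n)$. Since $N=0$ with probability at least $\eta$, the mean is at most $[(n/2)\log(1/\eta)]^{1/2}$. The upper tail bound now gives (a).

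For (b), let $u$ be a $\mathcal G$-measurable unit vector parallel to $c-m$, and take $T=[u'(\xi-m)]^2$. Then $|m-\xi|^2-T$ is the squared distance from $\xi$ to a line through $m$ and $c$. The bound on $ET$ holds because the conditional covariance matrix is block diagonal. ∎

LEMMA 4.2. *The functionals $\Delta_1$ and $M_1$ are continuous under weak convergence.*

PROOF. Let $\phi$ be the standard normal density and $p_G=G*\phi$. If $G_m\to G$, then for each $y$ we have $p_{G_m}(y)\to p_G(y)>0$, and the posteriors converge weakly together with their second moments. Their quantile functions therefore converge in $L_2$. Thus the integrands $p_G(y)\delta(F_y)$ and $p_G(y)\mathrm{Var}(F_y)$ converge pointwise. Both are bounded by $4\int(y-\theta)^2\phi(y-\theta)G(d\theta)$, which also converges pointwise and has integral 4 for every $G$. Generalized dominated convergence applies. ∎

We also need two facts about the soft threshold estimator $\hat\xi^\tau=X-c_\tau(X)$. Expanding the square shows that $|\hat\xi^\tau-t|^2-n^{1/2}(A_0-2B_\tau)$ does not depend on $t$. Consequently, if $D(t)$ and $D(\xi)$ are at most $K$,

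$$|\hat\xi^\tau-t|^2\le|\hat\xi^\tau-\xi|^2+6(1+\tau)^2(nK)^{1/2}. \tag{4.1}$$

Next, $|\hat\xi_i^\tau-\xi_i|\le(|Z_i|-\tau)_++\min(|\xi_i|,2\tau)$. With $\bar p=\min(p,2)$ and $\tau\ge1$, this gives

$$E(\hat\xi_i^\tau-\xi_i)^2\le2e^{-\tau^2/2}+8\tau^2|\xi_i|^{\bar p}. \tag{4.2}$$

PROOF OF THEOREM 2.1. We prove the assertions for $\tilde C_n=\{t:D(t)\le n^{1/2}\}$. This set contains $C_n^*$ for large $n$, and contains $\xi_n$ with probability tending to one. It suffices to treat an arbitrary deterministic sequence $x_n$ with $\xi_n\in\tilde C_n(x_n)$.

Take any $t_n\in\tilde C_n(x_n)$. The bound on $A_0$ gives

$$n^{-1}|x_n-t_n|^2\to1,\qquad n^{-1}|x_n-\xi_n|^2\to1. \tag{4.3}$$

With A1, this makes $\mathcal E[\xi_n,t_n,x_n]$ tight. Let $(\theta,\theta',Y)$ have the law of a subsequential limit, and put $W'=Y-\theta'$. For fixed $k$, the function $n^{-1/2}S_k(u,v)$, computed at $t_n$, converges boundedly to

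$$E\exp\Big(\mathrm i\sum_{l\le k}u_l\theta_l'\Big)\Big[\exp\Big(\mathrm i\sum_{l\le k}v_lW_l'\Big)-e^{-|v|^2/2}\Big].$$

Its squared $L_2(\Phi_k\times\Phi_k)$ norm is at most $2^kn^{-1/2}$. The limit is continuous, so it vanishes everywhere. Hence $W'$ is standard white noise independent of $\theta'$. The same argument applies to $\theta$.

Dividing the finite dimensional characteristic functions of $Y$ by those of the noise shows that $\theta'$ and $\theta$ have the same law, namely $P$. The limit therefore belongs to $\mathcal J(P)$. Since $t_n$ was arbitrary, this proves the assertion about the profile. It also shows that

$$\mathcal E[t,x_n]\to P^+\quad\text{uniformly over }t\in\tilde C_n(x_n). \tag{4.4}$$

Nothing changes if $D$ is computed from $(t_n/a_n,x_n/a_n)$ with $a_n\to1$. The rest of the proof uses only (4.3) and (4.4), so the statement about unknown variance follows as well.

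By (4.3) and (4.4), the empirical distributions of the residuals converge to $N(0,1)$ together with their second moments. Their squares are thus uniformly integrable. For any $t_n,t_n'\in\tilde C_n$, the limit points of $\mathcal E[t_n,t_n',x_n]$ lie in $\mathcal J(P)$, and $t_n-t_n'$ is a difference of residuals. Hence $\limsup n^{-1}|t_n-t_n'|^2\le\Delta(P)$. This bounds both the diameter and the geometrical loss.

Choose a bounded continuous function $\psi$ of finitely many coordinates with $E[W_0-\psi(Y)]^2\le M(P)+\epsilon$. Define $c_i$ by subtracting from $x_{n,i}$ the value of $\psi$ at the $i$-th shift of $x_n$. Then $n^{-1}|c-t|^2\to E[W_0-\psi(Y)]^2$ uniformly over $\tilde C_n$. This bounds the circumradius.

For the volume, fix $k$, write $W^k=(W_1,\dots,W_k)$, and take any finite $a<I(W^k;Y^k)$. The Donsker–Varadhan formula states that the relative entropy of $\mu$ with respect to $\nu$ is the supremum of $\int f\,d\mu-\log\int e^fd\nu$ over bounded continuous $f$ (Dupuis and Ellis (1997), Lemma 1.4.3). Apply it to the law of $(W^k,Y^k)$ and the product of its marginals. Normalizing $f$ for each $y$ and using Jensen's inequality gives a bounded continuous $f$ with

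$$Ef(W^k,Y^k)>a,\qquad\int e^{f(w,y)}\Phi_k(dw)=1\quad\text{for all }y.$$

By (4.4), the average of $f(w^{l,k},x_n^{l,k})$ over $l$ tends to $Ef$, uniformly over residuals $w\in x_n-\tilde C_n$. Apart from fewer than $k$ windows, the windows form $k$ families, each consisting of disjoint windows. For large $n$, the sum over one of these families exceeds $na/k$.

Under $\Phi_n$, the exponential of each family's sum has mean one. Therefore $\Phi_n(x_n-\tilde C_n)\le ke^{-na/k}$. By (4.3), the density of $\Phi_n$ on this set is $(2\pi e)^{-n/2}e^{o(n)}$. Thus $\limsup\mathrm{vol}^{1/n}(\tilde C_n)\le(2\pi e)^{1/2}e^{-a/k}$. Optimize over $a$ and $k$. ∎

PROOF OF THEOREM 2.2. Fix $k$. Draw $\xi$ in consecutive independent blocks of length $k$, each with the corresponding marginal of $P$; the last block may be shorter. Given $X$, the blocks remain independent.

For $\lambda\in\mathcal J(P)$, realize $(\xi,\xi',X)$ by drawing independent blocks from $\lambda$. Then $\xi'$ and $\xi$ have the same law given $X$. By the law of large numbers, $\mathcal E[\xi,\xi',X]$ converges in probability to the law of the block process with a uniformly random shift. At most a fraction $r/k$ of the windows of length $r$ cross a block boundary. This limit is therefore within $O(1/k)$ of $\lambda$ in the metric $d_*$, uniformly in $\lambda$.

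Apply Lemma 4.1(a) with $\eta=1/n$. With probability tending to one, either $\xi\notin C_n$, or $C_n$ contains a point that differs from $\xi'$ in $o(n)$ coordinates. In the second case $\lambda$ is within $O(1/k)+o_p(1)$ of $\Pi_n(C_n)$. Applying this to a finite $(1/k)$-net of the compact set $\mathcal J(P)$ makes the conclusion simultaneous in $\lambda$.

Next, $n^{-1}|E(\xi\mid X)-\xi|^2$ converges to $k^{-1}E\,\mathrm{tr}\,\mathrm{Cov}(W^k\mid Y^k)\ge M(P)$. The posterior traces of the full blocks are identically distributed and integrable, so their maximum has expectation $o(n)$. Lemma 4.1(b) gives

$$n^{-1}|c(X)-\xi|^2\ge M(P)-o_p(1)$$

for any choice of centers $c(X)$. When $C_n$ is bounded and covers $\xi$, take its circumcenter. This bounds $\mathrm{rad}_n(C_n)$ from below. If $C_n$ is a ball that covers $\xi$, its geometrical loss is at least $2n^{-1/2}|c(X)-\xi|$.

For the volume we may assume $H(P)>-\infty$. The posterior then has a density $g(\xi\mid X)$, and $-n^{-1}\log g(\xi\mid X)$ converges in probability to $\frac12\log(2\pi e)-k^{-1}I(W^k;Y^k)\ge H(P)$. Hence

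$$\Pr[\xi\in C_n,\ \mathrm{vol}(C_n)\le e^{n(H(P)-2\epsilon)}]\le\Pr[g(\xi\mid X)>e^{-n(H(P)-\epsilon)}]+e^{-n\epsilon}\to0.$$

Now let $k=k_n\to\infty$, and let the tolerances tend to zero, so slowly that all the exceptional probabilities still vanish and $\mathcal E[\xi]\to P$ in probability. Markov's inequality supplies deterministic $\xi_n$ that satisfy A1 and whose conditional exceptional probabilities vanish.

Finally, $E(\theta_0-\theta_0')^2$ is lower semicontinuous under weak convergence. The assertion about the profile, applied at a maximizer in (2.4), gives the bound on geometrical loss. When $\xi_n\in C_n$, the diameter is at least this loss. ∎

PROOF OF THEOREM 2.3. Taking $\theta$ and $\theta'$ conditionally independent given $Y$ shows that $\Delta\ge2M$. Put $m=E(\theta\mid Y)$. Under any law in $\mathcal J(P)$,

$$E(\theta_0-\theta_0')^2=4M(P)-E(\theta_0+\theta_0'-2m_0)^2.$$

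Thus $\Delta\le4M$. If the posterior is Gaussian, $\theta'=2m-\theta$ gives equality.

Conversely, equality implies that the conditional law of each $\theta_i$ given $Y$ is symmetric about its mean. Fix a finite set $B$ of indices. Let $Q$ be the conditional law of $\theta_B$ given $Y_{B^c}$, and put

$$\Lambda(y)=\log\int\exp(y't-|t|^2/2)\,Q(dt).$$

The posterior of $\theta_B$ given $Y$ has cumulant generating function $\Lambda(Y_B+\cdot)-\Lambda(Y_B)$. Symmetry gives $\partial_i^3\Lambda(Y_B)=0$ for all $i\in B$. Since $Y_B$ has a positive conditional density, these derivatives vanish everywhere, and $\Lambda$ is a polynomial. By Marcinkiewicz (1939), a law on $R$ whose characteristic function is the exponential of a polynomial is normal or degenerate. Apply this to each linear combination of $\theta_B$ to see that the posterior is Gaussian.

Under any law in $\mathcal J(P)$, both $\theta_0$ and $\theta_0'$ have conditional law $F_{Y_0}$ given $Y_0$. Hence $\Delta(P)\le\Delta_1(G)$. For independent coordinates, equality is attained by using opposite posterior quantiles independently at each coordinate. The assertions about $M$ are immediate. Since $F_y(dt)$ is proportional to $e^{yt-t^2/2}G(dt)$, it is normal or degenerate exactly when $G$ is. ∎

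PROOF OF THEOREM 2.4. (a) The product of an ergodic process and white noise is ergodic, so $P^+$ is ergodic. Almost all ergodic components of a law in $\mathcal J(P)$ therefore belong to $\mathcal J(P)$, and there is an ergodic maximizer in (2.4). Under it, $n^{-1}|\xi_n-\xi_n'|^2\to\Delta(P)$ and $\Pr[\xi_n'\in C_n]=\Pr[\xi_n\in C_n]$.

(b) By equivariance, we may replace $\xi_n$ by a uniformly random rearrangement $\xi$. Fix an integer $k$ and a number $b$ with $G\{-b,b\}=0$. Partition $[-b,b]$ into cells of width $h$. For each cell, divide the indices with $X_i$ in the cell and $|\xi_i|\le b$ at random into groups of size $k$, leaving fewer than $k$ over. Let $\mathcal G$ record $X$, the groups, the values of $\xi$ outside the groups, and the unordered values within each group.

Given $\mathcal G$, the arrangements within the groups are independent. Their probabilities are proportional to $\exp(\sum X_i\xi_i)$, which varies within a group by a factor of at most $e^{kbh}$. Each conditional law is thus within $kbh$ of uniform in total variation.

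Exchanging the $r$-th smallest and $r$-th largest values for every $r$, with ties broken at random, preserves the uniform law. We can therefore construct $\xi'$, with the same conditional law as $\xi$, that is this reversal of $\xi$ in each group with probability at least $1-2kbh$, independently across groups. Writing $F^g$ for the empirical law of the values in group $g$,

$$n^{-1}|\xi-\xi'|^2\ge n^{-1}\sum_gk\,\delta(F^g)-8kb^3h-o_p(1). \tag{4.5}$$

The empirical law of the pairs $(\xi_i,X_i)$ converges in probability to that of $(\theta_0,Y_0)$. Let $\pi_c$ be the probability that $Y_0$ is in cell $c$ and $|\theta_0|\le b$, and let $F^c$ be the law of $\theta_0$ given this event. Any two groups in cell $c$ are asymptotically independent samples of size $k$ from $F^c$. Empirical quantile functions converge in mean square uniformly over laws on $[-b,b]$. The first term on the right of (4.5) therefore converges to a limit within $\omega_b(k)$ of $\sum_c\pi_c\delta(F^c)$, where $\omega_b(k)\to0$ does not depend on $h$.

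As a maximum over couplings, $\delta$ is concave. The last sum is therefore at least the value obtained by conditioning on $Y_0$ itself instead of its cell. By Fatou's lemma, the lower limit of that value as $b\to\infty$ is at least $\Delta_1(G)$.

Choose $b$, then $k$, then $h$, so that the right side of (4.5) exceeds $\Delta_1(G)-\epsilon/2$ with probability tending to one. Apply Lemma 4.1(a) with $\eta=1/n$. Since $|\xi_i-\xi_i'|\le2b$, altering $o(n)$ coordinates of $\xi'$ reduces its squared distance from $\xi$ by at most $o(n)$. ∎

PROOF OF THEOREM 3.1. Put $\mu^2=2\log(n/s)$ and $\tau=\lceil\mu\rceil$, so that $na_\tau\le s$. Take any $\xi\in\Theta_n$, with support $S$, and let $K=\max\{8/(1-\alpha),D(\xi)\}=O_p(1)$. All the following bounds are uniform in $\xi\in\Theta_n$ and $t\in C_n^*$.

We have $|\hat\xi^\tau_{S^c}|^2=O_p(s)$ and $|(\hat\xi^\tau-\xi)_S|\le\tau s^{1/2}+|Z_S|$. Because $n^{1/2}=o(s)$, inequality (4.1) yields

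$$|\hat\xi^\tau-t|^2\le(1+o_p(1))s\mu^2. \tag{4.6}$$

The same bound follows for $|(t-\xi)_{S^c}|^2$. On the support, the bound on $A_\tau$ gives

$$|(t-\xi)_S|\le|Z_S|+|w_S|\le|Z_S|+\tau s^{1/2}+[na_\tau+(1+\tau)^2(nK)^{1/2}]^{1/2}=(1+o_p(1))s^{1/2}\mu.$$

Hence $|t-\xi|^2\le(2+o_p(1))s\mu^2$. By (4.6), the ball circumscribed about $C_n^*$ has squared radius at most $(1+o_p(1))s\mu^2$. When it covers $\xi$, none of its points is farther from $\xi$ than twice that radius. With (2.3), these facts give both upper bounds in (3.2).

For the lower bounds, fix $0<b<1$. Let the $\xi_i$ be independent, equal to $b\mu$ with probability $bs/n$ and zero otherwise. Then $\Pr[\xi\in\Theta_n]\to1$. At a nonzero coordinate, the posterior odds of being nonzero are

$$(b+o(1))\exp[-(1-b^2)\mu^2/2+b\mu Z_i],$$

which tend to zero in probability. Let $\xi'$ be a conditionally independent posterior draw. The supports of $\xi$ and $\xi'$ then share $o_p(s)$ indices, and

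$$|\xi-\xi'|^2=(2+o_p(1))b^3s\mu^2,\qquad|E(\xi\mid X)-\xi|^2\ge(1-o_p(1))b^3s\mu^2.$$

Apply Lemma 4.1(a) with $\eta\to0$ so slowly that only $o(s)$ coordinates are altered. Outside an event of vanishing probability, any set that covers $\xi$ has $nGL_n^2\ge(2-o_p(1))b^3s\mu^2$. For balls, Lemma 4.1(b), with $ET\le\mu^2$, replaces 2 by 4. Average (3.1) over the prior and let $b\uparrow1$. ∎

PROOF OF THEOREM 3.2. *The variational problems.* Shifting the index gives $V(2^\gamma R)=2V(R)$, and likewise for $U$. We have $\Delta_1\le4M_1\le4$. For $l\ge1$, take $\tau=\lceil2l^{1/2}\rceil$ in (4.2). If (3.4) holds with $R$ in a bounded set, the risk of $\hat\xi^\tau$ averaged over $G_l$, and hence $M_1(G_l)$, is at most a constant multiple of

$$\eta_l=e^{-2l}+l\,2^{-l\gamma\bar p}. \tag{4.7}$$

Since $\gamma\bar p>1$, the series $\sum_{l\ge1}2^l\eta_l$ converges. Both sums in (3.5) therefore have uniformly small tails.

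The constraint set is compact under levelwise weak convergence, by tightness and Fatou's lemma. Lemma 4.2 now shows that both suprema are attained and are right continuous in $R$. Rescaling a maximizer by a factor that increases to one proves left continuity.

Put $j_0=\lfloor\log_2d\rfloor$. It suffices to work along subsequences on which $R2^{-j_0\gamma}$ tends to a limit $\rho\in[1,2^\gamma]$. Then $V(R)\sim2^{j_0}V(\rho)$ and $U(R)\sim2^{j_0}U(\rho)$.

*Upper bounds.* Take any $\xi_n\in\Theta_n(R)$. Along a further subsequence, level $j_0+l$ satisfies A1 for every integer $l$. Let $G_l$ be the marginal of its limit. By Fatou's lemma, $(G_l)$ satisfies (3.4) with radius $\rho$.

There is a variable $K=O_p(1)$ such that $D_j(t)\le(J-j+1)^2K$ for all $j$, both for $t=\xi$ and for all $t\in C_n^{**}$. Note that $\sum_{j<J}2^{j/2}(J-j+1)=O(n^{1/2})$. Fix $L$, and divide $|t-\xi|^2$ into three parts.

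On the levels with $|j-j_0|\le L$, we have $(J-j+1)^2K\le2^{j/2}$ with probability tending to one. The proof of Theorem 2.1 applies to each of them. By Theorem 2.3, together they contribute at most

$$2^{j_0}\Big[\sum_{|l|\le L}2^l\Delta_1(G_l)+o_p(1)\Big]\le2^{j_0}[V(\rho)+o_p(1)].$$

The levels with $j<j_0-L$ contribute at most $4\cdot2^{j_0-L}+O_p(n^{1/2})$, by the bound on $A_0$.

On a level $j=j_0+l$ with $l>L$, use (4.1) with $\tau=\lceil2l^{1/2}\rceil$. Its contribution is at most

$$4|(\hat\xi^\tau-\xi)_{I_j}|^2+12(1+\tau)^22^{j/2}(J-j+1)K^{1/2}.$$

By (4.2) and (4.7), the first terms have total expectation $O(2^{j_0}\sum_{l>L}2^l\eta_l)$. The second terms sum to $O_p(n^{1/2}\log n)=o_p(d)$.

Letting $L\to\infty$ gives $nGL_n^2(C_n^{**},\xi_n)\le(1+o_p(1))V(R)$. To bound the circumradius, use as center the point supplied by Theorem 2.1 on the middle levels and $\xi_n$ on the others. The same estimates bound the squared circumradius by $(1+o_p(1))U(R)$. With (2.3), this proves both upper bounds in (3.6).

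*Lower bounds.* Start with a maximizer for $V(\rho)$. Replace all but finitely many of its laws by the point mass at zero, truncate the others to bounded support, and shrink them slightly. By Lemma 4.2, we obtain laws $G_l$ that satisfy the constraint strictly and have $\sum2^l\Delta_1(G_l)\ge V(\rho)-\epsilon$.

Draw the coordinates on level $j_0+l$ independently from $G_l$. Then $\Pr[\xi\in\Theta_n(R)]\to1$. Form $\xi'$ from opposite posterior quantiles, independently across coordinates. The law of large numbers gives

$$2^{-j_0}|\xi-\xi'|^2\to\sum_l2^l\Delta_1(G_l).$$

The coordinates are bounded, and Lemma 4.1(a) with $\eta=1/n$ alters only $o(d)$ of them. Averaging (3.1) over the prior gives the lower bound on $r$. For $r^\circ$, start instead with a maximizer for $U(\rho)$ and use Lemma 4.1(b), where now $ET=O(1)$.

*Comparison of the constants.* Among laws with a given second moment, the centered normal law maximizes $M_1$, since its Bayes rule is linear. For this law $\Delta_1=4M_1$. Thus $V=4U$ when $p=2$.

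Let $p\ne2$, and suppose that $V(R)=4U(R)$. A maximizer $(G_j)$ for $V$ must then also maximize $U$, and it must satisfy $\Delta_1(G_j)=4M_1(G_j)$ for all $j$. By Theorem 2.3, and because $V(R)>0$, some $G=G_j$ is a nondegenerate normal law. This is impossible if $p=\infty$.

For $p<\infty$, let $\ell(\theta)$ be the risk function of the Bayes rule for $G$. It is a polynomial of degree exactly two, so $1$, $|\theta|^p$ and $\ell(\theta)$ are linearly independent in $L_1(G)$. There is therefore a bounded $h$ with

$$\int h\,dG=\int h(\theta)|\theta|^p\,G(d\theta)=0,\qquad\int h\ell\,dG=1.$$

For small $\epsilon>0$, the law $G^\epsilon=(1+\epsilon h)G$ has the same $p$-th absolute moment as $G$. Its posterior mean differs from that of $G$ by

$$\frac{\epsilon\,\mathrm{Cov}(\theta_0,h(\theta_0)\mid Y_0)}{1+\epsilon E(h(\theta_0)\mid Y_0)},$$

which is $O(\epsilon)$ uniformly in $Y_0$. Hence $M_1(G^\epsilon)=M_1(G)+\epsilon+O(\epsilon^2)$, contradicting maximality. Thus $V(R)<4U(R)$ for every $R$. The ratio $V/(4U)$ is continuous and periodic in $\log R$, so its supremum is less than one. ∎
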